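# WHY RANDOM SAMPLING AND RESTARTS LEAD A LOW-REGRET LEARNER TO THE GLOBAL OPTIMUM OF SOFT SELF-PACED LEARNING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Self-paced learning (SPL) owes its robustness to a nonconvex latent objective, and its general convergence theory stops at critical points of that objective. Gong, Zhao, Meng and Xu proposed drawing the training batches at random according to the self-paced weights. We show that this step, combined with restarts, gives a global optimization method. Let the pace $\lambda$ be fixed, and let the weights be *soft*: positive, with a logarithm that is $(1/\lambda)$-Lipschitz in the loss. We bound from below the probability that a run comes within $\varepsilon$ of the global optimum, in terms of the regret of the base learner. For $\mu$-strongly convex, $G$-Lipschitz losses and fixed $k=G^2/(\mu\lambda)$, it follows that $\tilde O(\varepsilon^{-k/2})$ retrainings suffice, whatever the dimension and the data. For exponential weights, every method based on loss evaluations, gradients and weighted retraining needs $\Omega(\varepsilon^{-j/2})$ queries for each positive integer $j<k$. As an application, the maximum density of a mixture of $n$ Gaussians in $\mathbb R^d$ with a common covariance can be found within a factor $1-\varepsilon$ in randomized time $\mathrm{poly}(d)\,n^{O(\log(\log n/\varepsilon))}$. Earlier bounds in high dimension were exponential in $1/\varepsilon$.

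*Key words and phrases.* Self-paced learning, curriculum learning, random sampling, global optimization, regret, mode finding.

## 1. Introduction.

Curriculum learning [1] presents easy samples before complex ones. Self-paced learning [13] lets the learner decide which samples are easy, by giving larger weights to those with smaller loss. A poor model can therefore select the samples that agree with it, be retrained on them, and never improve.

Gong, Zhao, Meng and Xu [8] studied these methods for a training distribution of the form
$$P_{\rm train}=\alpha P_{\rm target}+(1-\alpha)E,\tag{1}$$
where $E$ is an error distribution. They bounded the target risk of a learner that receives independent samples from a suitable curriculum. To imitate such a curriculum, they introduced SPL with random sampling (RS-SPL), which draws growing batches according to the current weights. They also asked where SPL converges and which objective it solves.

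The objective was later identified [17], and convergence to its critical points was proved [16]. A critical point, however, need not be robust. It also remained unexplained why a curriculum generated by a wrong model should ever resemble the right one. This paper addresses both issues, for a fixed pace $\lambda$ and soft weights (Definition 4.1). It has four contributions.

First, we compare RS-SPL with an ideal run in which a teacher supplies the globally optimal curriculum. Suppose the learner has regret $R$ on $M$ samples from that teacher. Then RS-SPL finds an $\varepsilon$-optimal model without the teacher with probability at least $e^{-R/\lambda}-e^{-\varepsilon M}$ (Theorem 4.4). Neither convexity nor a noise model is assumed. Logarithmic regret thus gives a success probability that is polynomial in $\varepsilon$.

Second, we nearly determine the complexity of solving the SPL model globally for $\mu$-strongly convex, $G$-Lipschitz losses. Put $k=G^2/(\mu\lambda)$. For fixed $k$, RS-SPL with restarts needs $\tilde O(\varepsilon^{-k/2})$ retrainings if it keeps its earlier batches. It needs $\tilde O(\varepsilon^{-6k})$ if it trains on the latest batch only and doubles the batch size (Theorem 4.5). For exponential weights, no black-box method has an exponent below $(\lceil k\rceil-1)/2$ (Theorem 5.1).

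Third, we give an instance with constant $k$ on which deterministic SPL, started from a uniform random subsample of any size, succeeds only with probability $\exp(-\Omega(\varepsilon^{-1/2}))$ (Theorem 5.2).

Fourth, for smooth strongly convex losses and exponential weights, the exponent is controlled by the condition number and the logarithm of the fraction of easy samples (Theorem 4.6). This yields a faster algorithm for the mode of a Gaussian mixture (Corollary 2).

Section 2 reviews earlier work. Section 3 explains the mechanism, and Section 4 proves the upper bounds. Section 5 proves the lower bounds, Section 6 gives two applications, and Section 7 lists the limitations.

## 2. Related work.

For samples $\mathbf z_1,\dots,\mathbf z_n$ and a loss $\ell\ge0$, the SPL model with a separable regularizer $r$ is
$$\min_{\mathbf w,\ \mathbf u\in[0,1]^n}\ \frac1n\sum_{i=1}^n\big[u_i\,\ell(\mathbf w,\mathbf z_i)+r(u_i;\lambda)\big].$$
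The optimal weight $u_i$ is a nonincreasing function $v$ of the loss. Meng, Zhao and Jiang [17] showed that eliminating the weights leaves, up to a constant, the *latent objective*
$$F(\mathbf w)=\mathbb E_P f(\ell(\mathbf w,\mathbf z)),\qquad f(s)=\int_0^s v(t)\,dt,\tag{2}$$
where $P$ is the distribution of the training samples. A model $\mathbf w$ generates the curriculum
$$Q_{\mathbf w}(d\mathbf z)=\frac{v(\ell(\mathbf w,\mathbf z))}{A(\mathbf w)}P(d\mathbf z),\qquad A(\mathbf w)=\mathbb E_P\,v(\ell(\mathbf w,\mathbf z)).\tag{3}$$
Deterministic SPL replaces $\mathbf w$ by the minimizer of the expected loss under $Q_{\mathbf w}$. Ma et al. [16] proved that it converges to critical points of $F$. Recovery guarantees for the related method of iterative trimming rest on statistical models of the data [21]. For exponential weights, minimizing $F$ is tilted risk minimization with a negative tilt [14].

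With exponential weights, RS-SPL has the form of Monte Carlo EM [23], and its accumulating version has the form of stochastic approximation EM. The convergence theorems for these methods concern stationary points and local optima [4, 7]. Annealing [9] and restarted Langevin diffusions [11] do aim at global optima, but for general nonconvex functions a cost exponential in the dimension is unavoidable [18]. In robust estimation, the usual remedy is to restart from uniform random subsamples [6, 19]. We know of no earlier global guarantee for SPL on arbitrary data that is polynomial in $1/\varepsilon$ and independent of the dimension.

For the squared distance and exponential weights, minimizing $F$ means finding the mode of a Gaussian kernel density estimate. The best high-dimensional algorithms we know are those of Lee et al. [12] and of Luo, Musco and Widdershoven [15]. Their running times are exponential in a polynomial of $\log n$ and $1/\varepsilon$.

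Our proofs borrow several standard tools:

- change of measure through relative entropy [5];
- the reading of cumulative risk as coding redundancy [3];
- logarithmic regret for strongly convex losses [10];
- stability of empirical minimizers [2, 20];
- hidden-bump lower bounds [18].

For exponential weights, Lemma 4.3 is closely related to the central condition of van Erven et al. [22].

## 3. A new understanding of random sampling in SPL.

Consider the weights $v(s)=e^{-s/\lambda}$. Then $F=\lambda(1-A)$, so a global minimizer $\mathbf w^*$ of $F$ maximizes the mean weight $A$. Write $\rho=A(\mathbf w^*)$ and $Q^*=Q_{\mathbf w^*}$. A perfect teacher would supply samples from $Q^*$.

Since $P\ge\rho Q^*$, the training distribution is a contaminated version of $Q^*$, as in (1). For $M$ uniform draws, this decomposition gives a sample from $Q^*$ only with probability $\rho^M$.

Now draw each $\mathbf z_t$ from $Q_{\mathbf w_t}$, where $\mathbf w_t$ is trained on the earlier draws. Suppose that on every sequence the learner's total loss exceeds that of $\mathbf w^*$ by at most $R$. The density of the resulting sequence with respect to $(Q^*)^M$ is
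$$\prod_{t=1}^M\frac{\rho}{A(\mathbf w_t)}\exp\Big(-\frac{\ell(\mathbf w_t,\mathbf z_t)-\ell(\mathbf w^*,\mathbf z_t)}{\lambda}\Big)\ \ge\ e^{-R/\lambda}.$$
Each factor $\rho/A(\mathbf w_t)$ is at least one because $\mathbf w^*$ is a global optimum. Hence, for some distribution $E'$,
$$\text{law of the whole run}=e^{-R/\lambda}(Q^*)^M+(1-e^{-R/\lambda})E'.$$

This is (1) for entire runs. When $R=O(\log M)$, self-pacing raises the weight of the ideal component from exponentially small to polynomially small. The next section proves a version of this principle for all soft weights, using only expected regret.

## 4. Global convergence theory.

**4.1. Problem setting.** Let $P$ be any distribution of samples, empirical or not. Let $W$ be a set of models and $\ell\ge0$ a measurable loss. We keep the notation (2) and (3).

**Definition 4.1.** A function $v:[0,\infty)\to(0,1]$ is *$\lambda$-soft* if it is nonincreasing and $|\ln v(s)-\ln v(s')|\le|s-s'|/\lambda$ for all $s,s'$.

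Examples are the exponential weight $e^{-s/\lambda}$, the logistic weight $(1+e^{(s-s_0)/\lambda})^{-1}$, and the weight $\min(1,\lambda/s)$ produced by the regularizer $-\lambda\ln u$.

Weights that vanish beyond a threshold, including the one used in [8], are not soft. For them no guarantee from an arbitrary initial model is possible. With two distant data points of unequal mass and the squared distance as loss, a run started at the lighter point never draws the heavier one.

Throughout, $v$ is $\lambda$-soft. We assume that $F$ is finite and has a global minimizer $\mathbf w^*$, and we put $\rho=A(\mathbf w^*)$ and $Q^*=Q_{\mathbf w^*}$. We also assume that every model has finite expected loss under $Q^*$. Both finiteness conditions are automatic for a finite data set.

**Definition 4.2.** The *gap* of a model is
$$\Delta(\mathbf w)=\frac{F(\mathbf w)-F(\mathbf w^*)}{\lambda\rho}.$$
For $0<\varepsilon\le1/2$, the model is *$\varepsilon$-optimal* if $\Delta(\mathbf w)\le\varepsilon$.

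Since $\rho\le1$, an $\varepsilon$-optimal model has $F(\mathbf w)\le\min F+\lambda\varepsilon$. For exponential weights, $\Delta(\mathbf w)=1-A(\mathbf w)/\rho$.

---
**Algorithm 1** One run of RS-SPL at pace $\lambda$

**Input:** a learner, and batch sizes $m_0\ge0$ and $m_1,\dots,m_T\ge1$.

1. Draw a batch $S_0$ of $m_0$ independent samples from $P$.
2. For $t=1,\dots,T$: let the learner compute $\mathbf w_t$ from $S_0,\dots,S_{t-1}$, and then draw a batch $S_t$ of $m_t$ independent samples from $Q_{\mathbf w_t}$.

**Output:** the model $\hat{\mathbf w}$ with the smallest $F$ among $\mathbf w_1,\dots,\mathbf w_T$.

---

The learner is any measurable rule. If $m_0=0$, then $\mathbf w_1$ is a given initial model, which may come from a preliminary phase with smaller paces. Write $M=m_1+\dots+m_T$. The schedule $(m_1,\dots,m_T)$ may be random, provided that it is drawn in advance and that $M$ is fixed.

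**4.2. The ideal curriculum.** The excess risk under the optimal curriculum is
$$\mathcal E(\mathbf w)=\mathbb E_{Q^*}\big[\ell(\mathbf w,\mathbf z)-\ell(\mathbf w^*,\mathbf z)\big].$$
The *ideal run* is Algorithm 1 with every batch, including $S_0$, drawn from $Q^*$. Denote its law by $\mathbb P^*$ and its expectation by $\mathbb E^*$. Define the regret $R$ and the cost $\Gamma$ by
$$R=\mathbb E^*\sum_{t=1}^Tm_t\,\mathcal E(\mathbf w_t),\qquad \Gamma=m_0D_{KL}(Q^*\|P)+\frac R\lambda.\tag{4}$$
The regret describes ordinary learning from independent, identically distributed samples. It does not involve the feedback between models and weights.

The key fact is that the excess risk controls the gap and the error of the generated curriculum together.

**Lemma 4.3.** *For every $\mathbf w\in W$,*
$$\Delta(\mathbf w)+D_{KL}(Q^*\|Q_{\mathbf w})\le\frac{\mathcal E(\mathbf w)}{\lambda}.\tag{5}$$
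*In particular, $\mathcal E\ge0$.*

*Proof.* The function $-\ln v$ is absolutely continuous, with derivative in $[0,1/\lambda]$ almost everywhere. Hence, for $a,b\ge0$,
$$\begin{aligned}v(a)\ln\frac{v(a)}{v(b)}-v(a)+v(b)&=\int_a^b\big(v(a)-v(s)\big)(-\ln v)'(s)\,ds\\&\le\frac1\lambda\int_a^b\big(v(a)-v(s)\big)\,ds\\&=\frac{v(a)(b-a)-f(b)+f(a)}{\lambda}.\end{aligned}$$
The inequality also holds for $b<a$, where both the orientation of the integral and the sign of $v(a)-v(s)$ are reversed.

Set $a=\ell(\mathbf w^*,\mathbf z)$ and $b=\ell(\mathbf w,\mathbf z)$, take expectations under $P$, and divide by $\rho$. The right side becomes $\mathcal E(\mathbf w)/\lambda-\Delta(\mathbf w)$. With $x=A(\mathbf w)/\rho$, the left side becomes
$$D_{KL}(Q^*\|Q_{\mathbf w})+x-1-\ln x.$$
Since $x-1-\ln x\ge0$, we obtain (5). □

**4.3. Main results.** Let $\mathbb P$ and $\mathbb E$ refer to the actual run.

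**Theorem 4.4.** *In the setting of Section 4.1, every learner and schedule satisfy*
$$\mathbb P\{\hat{\mathbf w}\text{ is }\varepsilon\text{-optimal}\}\ \ge\ e^{-\Gamma}-e^{-\varepsilon M}.\tag{6}$$

*Proof.* We may assume $\Gamma<\infty$. Since $v>0$, the laws $\mathbb P$ and $\mathbb P^*$ are mutually absolutely continuous. The schedule has the same law under both, so the chain rule gives
$$D_{KL}(\mathbb P^*\|\mathbb P)=m_0D_{KL}(Q^*\|P)+\mathbb E^*\sum_{t=1}^Tm_tD_{KL}(Q^*\|Q_{\mathbf w_t}).$$
Let $X=\sum_{t=1}^T m_t\Delta(\mathbf w_t)$. By Lemma 4.3,
$$\mathbb E^*X+D_{KL}(\mathbb P^*\|\mathbb P)\le\Gamma.$$
Jensen's inequality then yields
$$\mathbb E\,e^{-X}=\mathbb E^*\exp\Big(-X-\ln\frac{d\mathbb P^*}{d\mathbb P}\Big)\ge e^{-\Gamma}.$$
Because $\mathbf w^*$ is a global minimizer, $X\ge0$ always. If $\hat{\mathbf w}$ is not $\varepsilon$-optimal, then $X>\varepsilon M$. Therefore
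$$\mathbb E\,e^{-X}\le\mathbb P\{\hat{\mathbf w}\text{ is }\varepsilon\text{-optimal}\}+e^{-\varepsilon M},$$
which proves (6). □

From now on write $B=2+\ln M$.

**Corollary 1.** *Suppose that $\Gamma\le cB$ and $\varepsilon M\ge(c+1)B$. Then one run is $\varepsilon$-optimal with probability at least $\frac12(e^2M)^{-c}$. The best of $\lceil2(e^2M)^c\ln(1/\delta)\rceil$ independent runs is $\varepsilon$-optimal with probability at least $1-\delta$.*

*Proof.* The right side of (6) is at least $e^{-cB}(1-e^{-B})\ge\frac12e^{-cB}$. For the second claim, use $(1-p)^N\le e^{-pN}$. □

The condition on $M$ holds as soon as $M\ge Ca\ln a$, where $a=(c+1)/\varepsilon$ and $C$ is an absolute constant. It remains to compute the exponent $c$.

**Theorem 4.5.** *Let $W\subset\mathbb R^d$ be compact and convex. Suppose that each $\ell(\cdot,\mathbf z)$ is $\mu$-strongly convex and has a subgradient of norm at most $G$ at every point of $W$. Put $k=G^2/(\mu\lambda)$. Let $m_0=0$, and let $\mathbf w_1\in W$ be arbitrary.*

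*(a) Number the samples $s=1,\dots,M$. Begin a new batch at sample $s$ with probability $p_s=\min(1,B/s)$, independently for each $s$. Let the learner minimize the total loss on all earlier samples. Then $\Gamma\le(k/2)B$, and the expected number of batches is at most $B^2$.*

*(b) Let $m_t=2^{t-1}$, and let the learner minimize the total loss on the previous batch only. Then $\Gamma\le6kB$.*

*Consequently, for fixed $k$, restarts find an $\varepsilon$-optimal model with probability at least $3/4$ using an expected $\tilde O(\varepsilon^{-k/2})$ retrainings in case (a) and $\tilde O(\varepsilon^{-6k})$ in case (b). The hidden factors depend only on $k$ and, polynomially, on $\ln(1/\varepsilon)$.*

*Proof.* All calculations concern the ideal run.

(a) Let $\Phi_s=\min_{\mathbf w\in W}\sum_{i\le s}\ell(\mathbf w,\mathbf z_i)$, with $\Phi_0=0$. Let $\mathbf u_{s+1}$ be the minimizer for $s\ge1$, and put $\mathbf u_1=\mathbf w_1$. Take a subgradient $\mathbf g$ of $\ell(\cdot,\mathbf z_s)$ at $\mathbf u_s$ with $\|\mathbf g\|\le G$. By strong convexity, every $\mathbf w\in W$ satisfies
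$$\begin{aligned}\sum_{i\le s}\ell(\mathbf w,\mathbf z_i)&\ge\Phi_{s-1}+\ell(\mathbf u_s,\mathbf z_s)+\mathbf g^T(\mathbf w-\mathbf u_s)+\frac{\mu s}2\|\mathbf w-\mathbf u_s\|^2\\&\ge\Phi_{s-1}+\ell(\mathbf u_s,\mathbf z_s)-\frac{G^2}{2\mu s}.\end{aligned}$$
Minimize over $\mathbf w$, sum over $s$, and use $\Phi_M\le\sum_s\ell(\mathbf w^*,\mathbf z_s)$. Since $\mathbf z_s$ is independent of $\mathbf u_s$, the nonnegative numbers $e_s=\mathbb E^*\mathcal E(\mathbf u_s)$ satisfy
$$\sum_{s=1}^Me_s\le\frac{G^2}{2\mu}(1+\ln M)=\frac{G^2}{2\mu}(B-1).\tag{7}$$

Let $h_s$ be the expected length of a batch, given that it begins at $s$. Then $h_M=1$ and $h_s=1+(1-p_{s+1})h_{s+1}$. We claim that
$$h_s\le\frac{\max(s,B)}{B-1}.$$
This is clear if $s=M$ or $s+1\le B$, since then $h_s=1$. Otherwise, backward induction gives
$$h_s\le1+\frac{s+1-B}{s+1}\cdot\frac{s+1}{B-1}=\frac s{B-1}.$$
It follows that $p_sh_s\le B/(B-1)$ for every $s$.

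A batch beginning at $s$ uses the model $\mathbf u_s$. In the ideal run the samples are independent of the schedule. Hence, by (7),
$$R=\sum_{s=1}^Mp_sh_se_s\le\frac{G^2B}{2\mu},$$
so $\Gamma\le(k/2)B$. The expected number of batches is $\sum_sp_s\le B(1+\ln M)\le B^2$.

(b) Let $\mathbf u$ and $\mathbf u'$ minimize the average loss on two samples of size $m$ that differ in one point. Adding the two strong convexity inequalities gives
$$\mu\|\mathbf u-\mathbf u'\|^2\le\frac{2G}m\|\mathbf u-\mathbf u'\|.$$
The losses of $\mathbf u$ and $\mathbf u'$ at any point therefore differ by at most $2G^2/(\mu m)$. Exchanging a training point with an independent test point shows that the expected risk of $\mathbf u$ exceeds its expected training loss by at most this amount. Its training loss is at most that of $\mathbf w^*$. Thus
$$\mathbb E^*\mathcal E(\mathbf w_t)\le\frac{2G^2}{\mu m_{t-1}}\qquad(t\ge2).$$
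Strong convexity and the subgradient bound also give $\mathcal E(\mathbf w_1)\le G^2/(2\mu)$. Therefore $\Gamma\le4kT$. Since $T=\log_2(M+1)\le B/\ln2$, we obtain $\Gamma\le6kB$.

The final assertion follows from Corollary 1. □

The next theorem needs no bound on the gradients, so the outliers may be arbitrarily far away. Its exponent depends on $\rho$, the weighted fraction of samples that are easy for the best model.

**Theorem 4.6.** *Let $W=\mathbb R^d$ and $v(s)=e^{-s/\lambda}$. Suppose that each $\ell(\cdot,\mathbf z)$ is $\mu$-strongly convex with an $H$-Lipschitz gradient, and put $\kappa=H/\mu$. Take $m_0=m_1=\dots=m_M=1$, and let $\mathbf w_t$ minimize the total loss on the $t$ samples drawn before it. Then*
$$\Gamma\le\kappa^2\ln(1/\rho)\,B.$$
*If $P$ has the form (1) and $L^*=\inf_{\mathbf w}\mathbb E_{P_{\rm target}}\ell(\mathbf w,\mathbf z)$, then for every error distribution $E$,*
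$$\ln(1/\rho)\le\ln(1/\alpha)+L^*/\lambda.\tag{8}$$

*Proof.* Put $b=\mathbb E_{Q^*}\ell(\mathbf w^*,\mathbf z)/\lambda$. By (3),
$$D_{KL}(Q^*\|P)=\ln(1/\rho)-b,$$
so $0\le b\le\ln(1/\rho)$.

By Lemma 4.3, $\mathbf w^*$ minimizes $\mathcal E$. Hence $\mathbb E_{Q^*}\nabla\ell(\mathbf w^*,\mathbf z)=0$ and $\mathcal E(\mathbf w)\le\frac H2\|\mathbf w-\mathbf w^*\|^2$. A nonnegative function with an $H$-Lipschitz gradient satisfies $\|\nabla\ell\|^2\le2H\ell$. The average $\bar{\mathbf g}_t$ of the first $t$ sample gradients at $\mathbf w^*$ therefore obeys
$$\mathbb E^*\|\bar{\mathbf g}_t\|^2\le\frac{2H\lambda b}t.$$
Strong convexity gives $\mu\|\mathbf w_t-\mathbf w^*\|\le\|\bar{\mathbf g}_t\|$. Thus $\mathbb E^*\mathcal E(\mathbf w_t)\le\kappa^2\lambda b/t$, and
$$\Gamma\le\ln(1/\rho)-b+\kappa^2b(1+\ln M)\le\kappa^2\ln(1/\rho)\,B.$$

Finally, for every $\mathbf w$, Jensen's inequality gives
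$$\rho\ge A(\mathbf w)\ge\alpha\exp\big(-\mathbb E_{P_{\rm target}}\ell(\mathbf w,\mathbf z)/\lambda\big).$$
This proves (8). □

## 5. SPL insight: the pace acts as an inverse dimension.

**5.1. A lower bound for all black-box methods.** A grid search for the minimum of a smooth function of $k$ variables uses on the order of $\varepsilon^{-k/2}$ points. Theorem 4.5 achieves this rate, up to logarithmic factors, in any ambient dimension, with $k=G^2/(\mu\lambda)$. We now show that little improvement is possible.

An algorithm knows $W$ and $P$, and may make two kinds of queries.

- An *evaluation* at $\mathbf w\in W$ returns the losses and gradients of all samples at $\mathbf w$.
- A *retraining* with a distribution $Q$ on the samples returns the minimizer of $\mathbb E_Q\ell(\cdot,\mathbf z)$ over $W$.

Each round of RS-SPL in Theorem 4.5 uses at most one query of each kind.

**Theorem 5.1.** *Fix $G,\mu,\lambda>0$ and an integer $j$ with $1\le j<k=G^2/(\mu\lambda)$. Let $v(s)=e^{-s/\lambda}$. There is $c_0>0$ such that the following holds for all sufficiently small $\varepsilon$. Suppose that a randomized algorithm makes at most $q$ queries and returns an $\varepsilon$-optimal model with probability at least $1/2$ on every differentiable instance of Theorem 4.5 with $d=j$ and $2^j$ samples. Then $q\ge c_0\varepsilon^{-j/2}$.*

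*Proof.* Replacing $\ell(\mathbf w,\mathbf z)$ by $\lambda\ell(\mathbf w/a,\mathbf z)$ turns an instance at pace $1$ into one at pace $\lambda$, and preserves both $k$ and the gaps. The scale $a$ can be chosen to give any prescribed $\mu$. It therefore suffices to construct instances with $\lambda=1$ and $G^2/\mu\le k$.

Choose $\eta\in(0,1/4]$ so small that $(\sqrt j+2\eta)^2/(1-3\eta)\le k$. Let $W$ be the closed ball of radius $\eta$ about the origin of $\mathbb R^j$, and let $P$ be uniform on $\{-1,1\}^j$. Start from a logistic loss with purely random labels,
$$\ell_0(\mathbf w,\mathbf z)=\sum_{i=1}^j\ln\big(1+e^{-2z_iw_i}\big).$$
Its gradient has coordinates $\tanh w_i-z_i$, and its Hessian on $W$ is at least $(1-\eta^2)I$. Moreover, $\mathbb E_Pe^{-\ell_0(\mathbf w,\mathbf z)}=2^{-j}$ for every $\mathbf w$. The latent objective of $\ell_0$ is thus constant.

Put $r=\sqrt{8\varepsilon/\eta}$, and assume $r\le\eta/2$. Take a maximal $2r$-separated set $\Theta$ in the ball of radius $\eta-r$. Comparing volumes gives $|\Theta|\ge(\eta/(4r))^j$. The open balls $U_\theta$ of radius $r$ about the points $\theta\in\Theta$ are disjoint and lie in $W$. Define
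$$b_\theta(\mathbf w)=\frac{\eta r^2}4\Big(1-\frac{\|\mathbf w-\theta\|^2}{r^2}\Big)_+^2,\qquad\ell_\theta=\ell_0-b_\theta.$$
The function $b_\theta$ is continuously differentiable, and it vanishes together with its gradient outside $U_\theta$. Inside $U_\theta$, writing $\mathbf x=\mathbf w-\theta$,
$$\nabla b_\theta=-\eta\Big(1-\frac{\|\mathbf x\|^2}{r^2}\Big)\mathbf x,\qquad\nabla^2b_\theta\preceq\frac{2\eta}{r^2}\mathbf x\mathbf x^T\preceq2\eta I.$$
Hence $\ell_\theta$ is $(1-3\eta)$-strongly convex, with gradients of norm at most $\sqrt j+2\eta$. It is nonnegative, because $\ell_0\ge\ln(1+e^{-1/2})$ and $b_\theta\le\eta^3$.

For $\ell_\theta$ we have $A(\mathbf w)=2^{-j}e^{b_\theta(\mathbf w)}$, and the maximum of $b_\theta$ is $2\varepsilon$. Every model outside $U_\theta$ therefore has gap $1-e^{-2\varepsilon}>\varepsilon$.

Fix the random bits of the algorithm, and run it on $\ell_0$. Mark each point at which it requests an evaluation, each point returned by a retraining, and its output. At most $q+1$ points are marked.

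Suppose that $U_\theta$ contains no marked point. Then every evaluation has the same answer for $\ell_\theta$ as for $\ell_0$. So does every retraining: $\nabla b_\theta$ vanishes at the returned point, so that point still satisfies the first-order optimality condition of a strongly convex problem. On $\ell_\theta$ the algorithm therefore produces the same output, and fails.

Averaged over $\theta\in\Theta$ and the random bits, the success probability is at most $(q+1)/|\Theta|$. Hence $q+1\ge\frac12(\eta/(4r))^j$, which is a constant multiple of $\varepsilon^{-j/2}$. □

By Markov's inequality, the algorithm of Theorem 4.5(a) may be stopped at four times its expected number of queries and still succeed with probability at least $1/2$. For exponential weights, the optimal exponent of $1/\varepsilon$ therefore lies in
$$\Big[\frac{\lceil k\rceil-1}2,\ \frac k2\Big].$$
The endpoints differ by at most $1/2$, and their difference tends to zero as $k$ decreases to an integer.

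**5.2. Revisiting deterministic SPL.** One might use randomness only to choose the starting point, as in [19], and then iterate deterministically. This can be exponentially worse.

**Theorem 5.2.** *For every sufficiently small $\varepsilon$ there is an instance of Theorem 4.5, with $d=1$, two samples, exponential weights and $k=9$, that has the following property. Train on $m$ independent draws from $P$, and then run deterministic SPL at pace $\lambda$ for any number of steps. For every $m$, the probability of visiting an $\varepsilon$-optimal model is at most $\exp(-1/(3000\sqrt\varepsilon))$.*

*Proof.* Use the preceding construction with $j=1$, $\eta=1/4$ and $\theta=\operatorname{artanh}(1/5)+r$. Then $\mu=1/4$, $G=3/2$ and $r=\sqrt{32\varepsilon}$. For small $\varepsilon$, the interval $U_\theta$ lies in the interior of $W$.

Under $Q_w$ the mean of $z$ is $\tanh w$. The derivative of the weighted loss at $w$ is therefore $-b_\theta'(w)$. Thus every $w\notin U_\theta$ is a fixed point of deterministic SPL, and success requires the initial model to lie in $U_\theta$.

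Let $\bar z$ be the mean of the $m$ draws. The empirical minimizer for $\ell_0$ is $\operatorname{artanh}\bar z$ clipped to $W$. If it lies outside $U_\theta$, it is also the minimizer for $\ell_\theta$. Success hence requires
$$\frac15<\bar z<\frac15+2r.$$
Since $5m\bar z-m$ is then a positive integer, this forces $m>1/(10r)$. For such $m$, Hoeffding's inequality bounds the probability of $\bar z>1/5$ by
$$e^{-m/50}\le e^{-1/(500r)}\le e^{-1/(3000\sqrt\varepsilon)}.\qquad\square$$

On the same instance, one run of Theorem 4.5(a) succeeds with probability $\tilde\Omega(\varepsilon^{9/2})$ from every initial model.

## 6. Applications.

**6.1. The mode of a Gaussian mixture.** We count arithmetic operations and evaluations of elementary functions.

**Corollary 2.** *Let $p(\mathbf w)=\sum_{i=1}^n\pi_i\,\mathcal N(\mathbf w;\mathbf x_i,\Sigma_i)$ be a mixture density on $\mathbb R^d$, with $n\ge3$ and $I\preceq\Sigma_i\preceq\kappa I$. With probability at least $3/4$, RS-SPL with restarts finds $\mathbf w$ such that $p(\mathbf w)\ge(1-\varepsilon)\max p$, in time*
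$$\mathrm{poly}(d)\cdot n^{O(\kappa^2\log(\kappa\log n/\varepsilon))}.$$

*Proof.* Take $\lambda=1$, exponential weights, and
$$P(i)\propto\pi_i(\det\Sigma_i)^{-1/2},\qquad\ell(\mathbf w,i)=\tfrac12(\mathbf w-\mathbf x_i)^T\Sigma_i^{-1}(\mathbf w-\mathbf x_i).$$
Then $A$ is proportional to $p$, so $\varepsilon$-optimality is the required guarantee. Since $A(\mathbf x_i)\ge P(i)$, we have $\rho\ge1/n$.

Apply Theorem 4.6 and Corollary 1 with $c=\kappa^2\ln n$ and $M=O(a\ln a)$, where $a=(c+1)/\varepsilon$. The number of runs is $O(n^{\kappa^2(2+\ln M)})$. Each retraining solves one linear system, so a run takes time $\mathrm{poly}(n,d,M)$. □

A common covariance reduces to $\Sigma_i=I$ by a linear change of variables. The method then starts at a random center, draws the next center with probability proportional to $\pi_ie^{-\|\mathbf w-\mathbf x_i\|^2/2}$, and moves $\mathbf w$ to the average of all centers drawn so far.

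For constant $\varepsilon$ its running time is $\mathrm{poly}(d)\,n^{O(\log\log n)}$, compared with the quasi-polynomial bounds of [12, 15]. For $\varepsilon=1/\mathrm{poly}(n)$ it is still $\mathrm{poly}(d)\,n^{O(\log n)}$. Luo et al. [15] proved NP-hardness for the box kernel and asked about the Gaussian kernel. Corollary 2 is evidence against such hardness at inverse-polynomial accuracy.

**6.2. The self-paced SVM.** Let $\mathbf z=(\mathbf x,y)$ with $\|\mathbf x\|\le1$ and $y=\pm1$. Take
$$\ell(\mathbf w,\mathbf z)=(1-y\,\mathbf w^T\mathbf x)_++\frac\mu2\|\mathbf w\|^2,\qquad W=\{\|\mathbf w\|\le1/\mu\}.$$
Theorem 4.5 applies with $G=2$, so $k=4/(\mu\lambda)$ in every dimension. Approximate global optimality gives a guarantee on the target distribution.

**Corollary 3.** *Let $P$ have the form (1), let $v(s)=e^{-s/\lambda}$, and put $L^*=\min_{\mathbf w\in W}\mathbb E_{P_{\rm target}}\ell(\mathbf w,\mathbf z)$. Every $\varepsilon$-optimal $\mathbf w$ satisfies*
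$$P_{\rm target}\{y\,\mathbf w^T\mathbf x\le0\}\le\frac1{1-e^{-1/\lambda}}\Big(\frac{L^*}\lambda+\frac{1-\alpha}\alpha+\varepsilon\Big).$$

*Proof.* Call the left side $\mathcal R$. A misclassified point has loss at least $1$, so
$$A(\mathbf w)\le1-\alpha(1-e^{-1/\lambda})\mathcal R.$$
The argument for (8) gives
$$A(\mathbf w)\ge(1-\varepsilon)\rho\ge(1-\varepsilon)\alpha e^{-L^*/\lambda}\ge\alpha(1-\varepsilon-L^*/\lambda).$$
Combining the two inequalities proves the claim. □

The bounds in [8] assume samples from a curriculum built from the unknown target. Corollary 3 applies to the model that RS-SPL obtains from $P_{\rm train}$ alone.

## 7. Conclusion.

For soft weights at a fixed pace, RS-SPL approaches the global optimum of the SPL model with a probability governed by the regret of its base learner. For strongly convex Lipschitz losses, this gives a dimension-free bound on the number of retrainings. For exponential weights, the exponent of that bound is within $1/2$ of the best possible for black-box methods.

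The results have several limitations. They exclude hard and truncated weights. They require restarts, whose number grows exponentially with $k$, and Theorem 5.1 shows that some such growth is unavoidable. For fresh batches whose size grows linearly, as in the original schedule of [8], our argument gives only a bound exponential in $1/\varepsilon$.

Three questions remain open: the exact exponent for every real $k$, whether the linear schedule really is slower, and whether the factor $\log\log n$ can be removed from the exponent in Corollary 2.
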